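# THE OPTIMAL APPROXIMATION RATIO FOR DIH CURRICULUM LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Curriculum learning by dynamic instance hardness (DIHCL) has been modeled as the maximization of an unknown monotone function with diminishing returns. In each step the learner commits to $k$ of $n$ samples and sees only their marginal gains. The existing bound has factor $\max\{(1-e^{-1})/k,\ k/(2n)\}$ for the observed gains, and loses another $1/k$ for the function itself. We give a deterministic curriculum whose factor, for both objectives, is $1-(1-1/m)^m$ when $m=n/k\ge100$. For $2\le m<100$ it is within $m^{-4}$ of this value. The additive loss does not depend on the number of steps. No larger factor depending only on $m$ is possible, even with randomization and full feedback. We also show that the factor of the original greedy curriculum is exactly $1-1/e$, which our curriculum exceeds for every $m$.

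## 1 INTRODUCTION

We study how good a curriculum can be when its only information is a byproduct of training. The paper *Dynamic Instance Hardness*, cited below as [DIH], poses this question for an unknown utility $f$ on multi-sets of samples. Training on a batch $S_t$ reveals the marginal gains of its members, and all other scores go stale:

$$r_{t+1}(i)=\begin{cases}f(i\mid S_{1:t-1})& i\in S_t,\\ r_t(i)& i\notin S_t.\end{cases}\tag{1}$$

DIHCL-Greedy sweeps the data once and then selects the $k$ largest scores in each step. Theorem 1 of [DIH] gives it the factor $\max\{(1-e^{-1})/k,\ k/(2n)\}$. For $n=50000$ and $k=128$, this is below $0.005$.

We find that the greedy factor is in fact $1-1/e$, and that greedy selection is not optimal. Our main result is a curriculum, DIHCL-Measured, that discounts each score according to how often the sample has been used and shares the batch among nearly tied samples. For $n/k\ge100$ it attains the optimal factor $1-(1-k/n)^{n/k}$. It uses only the feedback in Eq. (1), so it needs no extra inference.

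### 1.1 RELATED WORK

Greedy selection achieves $1-1/e$ for monotone submodular maximization under a cardinality constraint (Nemhauser et al., 1978), and this is optimal with polynomially many value queries (Nemhauser & Wolsey, 1978). Soma & Yoshida (2018) obtain this factor, up to $\epsilon$, on the integer lattice. When $f$ is separable and $k=1$, our problem is the noiseless decaying bandit of Heidari et al. (2016). We handle stale scores by shifting each sample's observations by a bounded number of selections, as they do and as [DIH] does in its Lemmas 1 and 3. Zhou et al. (2020) develop DIHCL as a training method.

The work closest to our main result concerns offline maximization when $k/n$ is a constant. The measured continuous greedy of Feldman et al. (2011) achieves $1-(1-k/n)^{n/k}$, as made explicit by Filmus et al. (2025). This is optimal in the value oracle model when $n/k$ is an integer (Vondrák, 2013; Filmus et al., 2025), and whenever $k\le n/2$ (Feldman & Kuhnle, 2025). Our discount comes from that algorithm, and our impossibility proof adapts the hidden-set method of these hardness results.

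The offline algorithm does not yield a curriculum. It needs fresh gradients in all coordinates. It also moves coordinate $i$ at speed $1-x_i$, so rescaling its steps to spend $k$ selections per batch can require using a sample more than once in a batch. Our contribution is to reach its factor under the batch constraint and stale feedback. We use a quadratic regularizer of the kind common in online learning, and round with a theorem of Kuszmaul (2020).

## 2 PROBLEM FORMULATION

We use the model of [DIH]. Let $V=[n]$, let $m=n/k\ge2$ be an integer, and put $\rho=1/m$. For $f:\mathbb Z_{\ge0}^V\to\mathbb R_{\ge0}$, write $f(i\mid x)=f(x+e_i)-f(x)$. We call $f$ *admissible* if $f(0)=0$ and

$$1\ge f(i\mid x)\ge f(i\mid y)\ge0\qquad\text{for all } i \text{ and all } x\le y .$$

The middle inequality is the diminishing return (DR) property. A curriculum is a sequence of sets $S_1,\dots,S_T$ of size at most $k$, and $S_{1:t}$ is the sum of the first $t$ indicator vectors. The two objectives are $f(S_{1:T})$ and

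$$g(S_{1:T})=\sum_{t=1}^T\sum_{i\in S_t}f(i\mid S_{1:t-1}).$$

A policy knows $T$ and chooses each batch irrevocably. We measure additive losses by

$$C_f=m\max_{|A|=k}\sum_{i\in A}f(e_i),\qquad\text{so that}\qquad \sum_{i\in V}f(e_i)\le C_f\le n .$$

## 3 MEASURED DIH CURRICULUM LEARNING

### 3.1 A DISCOUNTED CURRICULUM

Let $\mathcal P=\{y\in[0,1]^V:\sum_iy_i=k\}$ be the set of fractional batches. Define

$$\xi=\min\{\rho,\tfrac14\},\qquad \eta=\begin{cases}0&m<100,\\ \rho/2&m\ge100,\end{cases}\qquad \phi(x)=\frac1{1-\min\{x,\xi\}}+2\eta(x-\xi)^+ .$$

**Algorithm 1** DIHCL-Measured

1. In steps $1,\dots,m$, select the blocks of any partition of $V$ into $k$-sets and record their gains. Set $N=T-m$ and $x=u=0\in\mathbb R^V$.
2. For $t=m+1,\dots,T$:
   - Set $s=(t-m-1)/N$ and $q_i=r_t(i)/\phi(x_i)$. Let $M$ be the mean of the $k$ largest $q_i$.
   - Choose $v$ as follows, taking a $0/1$ maximizer if $\eta=0$:
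   $$v\in\arg\max_{y\in\mathcal P}\ \sum_i\Big[q_iy_i+\eta M(1-\rho s)\Big(x_iy_i-\frac{1-s}2y_i^2\Big)\Big].\tag{2}$$
   - Set $x\leftarrow x+v/N$ and $u\leftarrow u+v$.
   - Let $S_t$ index the $k$ largest entries of $u$. Set $u_i\leftarrow(u_i-1)^+$ for $i\in S_t$.
   - Train on $S_t$ and update the scores by Eq. (1).

If $\eta=0$, the algorithm selects the $k$ largest discounted scores. If $\eta M>0$, Eq. (2) is a Euclidean projection onto $\mathcal P$. Setting $\xi=\eta=0$ recovers DIHCL-Greedy.

### 3.2 APPROXIMATION BOUNDS

Let $\alpha_m^*=1-(1-1/m)^m$. Let $\alpha_m=\alpha_m^*$ for $m\ge100$, and $\alpha_m=\alpha_m^*-m^{-4}$ otherwise. All constants in $O(\cdot)$ are absolute.

**Theorem 1.** *For every admissible $f$, every $T$ and every curriculum $S^*_{1:T}$, DIHCL-Measured satisfies*

$$f(S_{1:T})+O(C_f\log n)\ \ge\ \alpha_m\,g(S^*_{1:T}).$$

Since $g\ge f$ on every curriculum, the bound also holds with $g$ on both sides or with $f$ on both sides.

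**Theorem 2.** *Let $0<\epsilon\le1$ and $k\ge1600/\epsilon^4$. For every $T$ and every randomized policy, even one that sees all $n$ current gains before each step, there is an admissible $f$ whose optimum $\mathrm{OPT}=\max f(S^*_{1:T})$ is at least $kT/3$ and for which $\mathbb E f(S_{1:T})\le(\alpha_m^*+3\epsilon)\,\mathrm{OPT}$.*

**Corollary 1.** *For $m\ge100$, the largest factor that can be guaranteed for all $k$ with additive loss $o(T)$ is exactly $1-(1-1/m)^m$. This holds for both $f$ and $g$.*

**Theorem 3.** *DIHCL-Greedy satisfies $f(S_{1:T})+4C_f\ge(1-e^{-1})\,g(S^*_{1:T})$. For each $k$ and $m$, it achieves no larger factor with additive loss $o(T)$.*

We have $\alpha_m>1-1/e$ for every $m\ge2$, because $(1-1/m)^m\le e^{-1-1/(2m)}$ gives $\alpha_m^*-(1-1/e)\ge 1/(e(2m+1))>m^{-4}$. For $2\le m<100$ we do not determine the exact optimum, and a gap of at most $m^{-4}$ remains.

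Table 1: Factors for $g$, truncated to four decimals. The DIHCL-Measured entries for $m=2,3$ are the sharper values from Appendix A.3.

| $m$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| [DIH], with $k=128$ | 0.2500 | 0.1666 | 0.1000 | 0.0500 | 0.0050 |
| DIHCL-Greedy | 0.6321 | 0.6321 | 0.6321 | 0.6321 | 0.6321 |
| DIHCL-Measured | 0.7077 | 0.6941 | 0.6707 | 0.6512 | 0.6339 |
| Upper bound $\alpha_m^*$ | 0.7500 | 0.7037 | 0.6723 | 0.6513 | 0.6339 |

*Remarks.* The hard cases that [DIH] offers for tightness have total value at most $n$. The additive term absorbs them, so they do not conflict with these theorems.

Our additive term differs from the term $C_{f,m}=m\min g(A_{1:m})$ of [DIH], where the minimum is over sweeps of $V$. We have $C_f\le m\max g(A_{1:m})$. Some change is necessary if the sweep order is arbitrary. Take $m=2$ and $f(x)=\min\{1,\ x_1+\sum_{i>k}x_i\}$, and sweep $\{1,\dots,k\}$ first. Then $g(S_{1:T})+C_{f,m}=3$, while the optimum of $g$ is $k$. The inequality stated in [DIH] therefore fails for this order when $k>12$.

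## A PROOFS

We first reduce Theorem 1 to the decay of a scalar gap (A.1) and bound that decay (A.2). We then evaluate the bound for $m<100$ (A.3) and $m\ge100$ (A.4). The hard cases are in A.5.

Write $\langle y,z\rangle=\frac1k\sum_iy_iz_i$ and $\|y\|^2=\langle y,y\rangle$. Thus $\langle y,\cdot\rangle$ is an average whenever $y\in\mathcal P$. Operations on vectors are coordinatewise, and integrals without limits are over $[0,1]$.

### A.1 FROM STALE GAINS TO A GAP FUNCTION

For any curriculum, the DR property gives

$$\sum_{i\in S_t}f(i\mid S_{1:t})\ \le\ f(S_{1:t})-f(S_{1:t-1})\ \le\ \sum_{i\in S_t}f(i\mid S_{1:t-1}).\tag{3}$$

If $i\in S_t$, its gain at its next selection is at most $f(i\mid S_{1:t})$. Its gain at its first selection is at most $f(e_i)$. Summing Eq. (3) therefore yields

$$f(S_{1:T})\le g(S_{1:T})\le f(S_{1:T})+C_f.\tag{4}$$

Each step adds at most $C_f/m$ to $g$. So Theorem 1 is trivial unless $N$ exceeds any given absolute constant, which we assume in A.2–A.4.

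We use one external result.

**Theorem (Kuszmaul, 2020, Theorem 3.1).** *Start with $n$ empty cups. In each round an adversary adds at most $k$ units of water in total and at most one unit per cup. Then one unit, or all the water if there is less, is removed from each of the $k$ fullest cups. Every cup always holds $O(\log n)$ units.*

The vector $u$ follows this process. Let $B$ bound its entries at the ends of steps. Then $B=O(\log n)$, and we can take $B=0$ if $\eta=0$. For every interval $I$ of steps after the sweep,

$$\sum_{t\in I}\big(v_{t,i}-\mathbb 1[i\in S_t]\big)\le B.\tag{5}$$

Now let step $m+j+1$ occupy the times $s\in[j/N,(j+1)/N)$, and write $\underline s=j/N$ on this interval. Regard $v(s)$ and $r(s)$ as step functions, and put

$$x(s)=\int_0^sv,\qquad w(s)=(1-x(s))\,r(s).$$

Each $r_i$ is nonincreasing, is at most $f(e_i)$, and is at least the current gain of $i$.

**Lemma 1.** *For $N\ge1$, define a continuous function $D$ by $D'=-\langle v,r\rangle$ and*

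$$kN\,D(1)=g(S^*_{1:T})-f(S_{1:T})-(2B+4)C_f .$$

*Then $kN\,D(0)\le g(S^*_{1:T})$, and there is a fixed $o\in\mathcal P$ with $D(s)\le\langle o,w(s)\rangle$ for all $s<1$.*

*Proof.* Fix $t=m+j$ and $s=j/N$ with $0\le j<N$. Let $t_1<t_2<\cdots$ be the selections of $i$ after step $t$. Then

$$r_{t_{l+2}}(i)=f(i\mid S_{1:t_{l+1}-1})\le f(i\mid S_{1:t_l}).$$

Apply Eq. (3), and then Eq. (5) with summation by parts against the nonincreasing scores:

$$f(S_{1:T})-f(S_{1:t})\ \ge\ \sum_{t'>t}\sum_{i\in S_{t'}}r_{t'}(i)-2C_f\ \ge\ kN\int_s^1\langle v,r\rangle-(B+2)C_f .$$

Hence

$$kN\,D(s)\le g(S^*_{1:T})-f(S_{1:t})-(B+2)C_f,\tag{6}$$

which proves the first claim.

Choose $o\in\mathcal P$ with $No\ge S^*_{1:N}$. Dropping the last $m$ batches and using Eq. (4) gives $g(S^*_{1:T})\le f(S^*_{1:N})+2C_f$. By Eq. (5), $S_{1:t}\ge Nx(s)-B$. Since $(o-x)^+\le o(1-x)$, monotonicity and DR give

$$f(S^*_{1:N})-f(S_{1:t})\le\sum_i(S^*_{1:N}-S_{1:t})_i^+\,r_i(s)\le kN\langle o,w(s)\rangle+BC_f .$$

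With Eq. (6), this proves the second claim at the start of each step. Within the step, $D$ falls at rate $\langle v,r\rangle$, and $\langle o,w\rangle$ falls at rate $\langle ov,r\rangle\le\langle v,r\rangle$. $\square$

If $D(1)\le0$, Theorem 1 holds. So assume $D>0$ throughout. Lemma 1 gives $kD(0)\le C_f$, and it therefore suffices to prove

$$D(1)\le\big(1-\alpha_m+O(1/N)\big)D(0).\tag{7}$$

### A.2 THE DECAY OF THE GAP

Put $c=\phi(1)$, $R=c-1$ and $\zeta=1/(1-\eta)$. At time $s$, define

$$\psi_i=\phi(x_i(\underline s)),\qquad b=\eta(1-\rho\underline s)\big((1-\underline s)v-x(\underline s)\big),\qquad a=b-\langle o,b\rangle,$$

$$H=\langle v,\psi\rangle,\qquad X=\langle v\psi,a\rangle,\qquad \bar a=\max_{y\in\mathcal P}\langle y,a\rangle .$$

We will show that $D$ decays at roughly the rate $H+X$. Here $H$ comes from the discount and $X$ from the regularizer.

The obstacle is a sample that was skipped earlier, now has a large score, and is held back by the constraint $v_i\le1$. To track it, let

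$$E_i=\{s:v_i(s)=1\},\qquad d_i=(\phi(\underline s)-\psi_i)\,\mathbb 1_{E_i},\qquad \Delta_i=\int d_i .$$

Since $x_i(s)\le s$ and $\phi(x)\le1/(1-x)$, we have

$$1\le\psi_i\le\phi(\underline s)\le c,\quad 0\le d_i\le R,\quad q\ge w,\quad |a_i|\le\eta,\quad 0\le\bar a\le\eta,\quad |X|\le c\eta .$$

**Lemma 2.** *Let $z=q-Ma$ and $G=\langle v,z\rangle-D$. Then $G\ge0$, and:*

*(i) $0\le M-D\le\zeta(G+\bar aD)$ and $M\le\zeta(D+G)$.*

*(ii) If $v_i<1$, then $w_i\le(D+G)(1+\zeta|a_i|)$.*

*(iii) $\langle v,r\rangle\ge HD+MX+G-\langle od,(w-Ma-D)^+\rangle$.*

*Proof.* The gradient of the objective in Eq. (2) at $v$ is $q-Mb$. Hence $v$ maximizes $\langle y,z\rangle$ over $\mathcal P$. There is thus a threshold $\theta$ such that $z_i\ge\theta$ when $v_i>0$, and $z_i\le\theta$ when $v_i<1$. In particular $\theta\le D+G$.

Since $\langle o,z\rangle=\langle o,q\rangle\ge D$, we get $G\ge0$ and $M\ge D$. Comparing $v$ with the indicator of the $k$ largest entries of $q$ gives $D+G\ge M(1-\bar a)$, which proves (i). If $v_i<1$, then $w_i\le q_i\le\theta+M|a_i|$, which proves (ii).

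For (iii), we lower $z$ on the support of $v$ to a vector $z'$ with $\langle v,z'\rangle=D$. If $\theta\ge D$, take $z'_i=D$ for all $i$. Otherwise take

$$z'=\theta+\chi\,o\,(w-Ma-\theta)^+,\qquad \chi\in[0,1].$$

Because $w-Ma\le z$, the positive part vanishes unless $v_i=1$. So $\langle v,z'\rangle$ equals $\theta<D$ at $\chi=0$, and is at least $\langle o,w-Ma\rangle\ge D$ at $\chi=1$. Choose $\chi$ to make it equal to $D$.

In both cases $z'\le z$ on the support of $v$, and

$$z'_i-D\le\mathbb 1[v_i=1]\,o_i\,(w_i-Ma_i-D)^+ .$$

Using $\psi\ge1$ and $\langle v,z'-D\rangle=0$, we obtain

$$\langle v,r\rangle-MX=\langle v\psi,z\rangle\ge G+\langle v\psi,z'\rangle=G+HD-\big\langle v(\phi(\underline s)-\psi),\,z'-D\big\rangle .$$

The last two displays give (iii). $\square$

Next we pay for the negative term in (iii) with earlier values of the surplus $G$. Scores never increase. So a sample with a large score now also had a large score when it was last not fully selected, and by (ii) this produced surplus at that time.

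Fix $\lambda\in\{3/2,3\}$, and define

$$\Lambda=\frac{-\ln(1-\xi)}{1-\xi}+2\eta,\qquad Y_i(s)=(1+c\lambda)\Delta_i+\int|X|+\zeta\sup_{s'\ge s-|E_i|-\lambda\Delta_i}|a_i(s')|,$$

$$\varepsilon=\int\Big[\zeta\bar a|X|+\big\langle od,\ \zeta|a|+e^{Y}-1\big\rangle\Big].$$

Here $|E_i|$ is Lebesgue measure, and the supremum is over $s'\in[0,1)$.

**Lemma 3.** *Suppose that for all $i$ and $s$,*

$$e^{Y_i(s)}\Big(\Delta_i+\frac{\Lambda+1/\lambda}{0.99}\Big)\le0.98.\tag{8}$$

*Then $(1-\varepsilon)D(1)\le D(0)\exp\big(-\int(H+X)\big)$.*

*Proof.* Let $\Pi(s)=\exp\int_0^s(H+X)$ and $\omega=\Pi D$. Define

$$\mathcal L=\zeta\omega\big(\bar a|X|+\langle od,|a|\rangle\big)+\langle od,(\Pi w-\omega)^+\rangle\ \ge0 .$$

By Lemma 2(i) and (iii),

$$\mathcal L-\omega'\ \ge\ \big(1-\zeta\eta(c+R)\big)\Pi G\ \ge\ 0.99\,\Pi G\ \ge\ 0 .$$

Let $\omega$ attain its maximum $\omega^*$ at $s^*$, and put $\mathcal G=\int_0^{s^*}(\mathcal L-\omega')$. Then

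$$\omega^*=\omega(0)-\mathcal G+\int_0^{s^*}\mathcal L,\qquad\text{and}\qquad \omega(s_0)\le\omega(s)+\mathcal G\quad\text{for }s_0\le s\le s^*.\tag{9}$$

Fix $i$ and $s\le s^*$ with $d_i(s)>0$. Let $U(s)=|[0,s]\setminus E_i|$, so that $U(s)\ge\underline s-x_i(\underline s)>0$. Put $\ell(s)=\min\{U(s),\lambda\Delta_i\}$. The latest part of $[0,s]\setminus E_i$ of measure $\ell$ contains a time $s_0$ with

$$\Pi(s_0)G(s_0)\le\frac{\mathcal G}{0.99\,\ell}.$$

Moreover, $|[s_0,s]\setminus E_i|\le\lambda\Delta_i$, and so $s_0\ge s-|E_i|-\lambda\Delta_i$.

The score $r_i$ is nonincreasing, and $(\ln(1-x_i))'\le-v_i\psi_i$. Therefore

$$(\Pi w_i)(s)\le(\Pi w_i)(s_0)\exp\int_{s_0}^s(H+X-v_i\psi_i).$$

The quantity $H-v_i\psi_i$ is at most $d_i$ on $E_i$, and at most $c$ elsewhere. Applying Lemma 2(ii) at $s_0$, and then Eq. (9), gives

$$(\Pi w_i)(s)\le e^{Y_i(s)}\Big(\omega(s)+\mathcal G+\frac{\mathcal G}{0.99\,\ell(s)}\Big).\tag{10}$$

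It remains to integrate $d_i/\ell$ over the times with $d_i>0$. For $0\le p\le p'\le1$,

$$\phi(p')-\phi(p)\le(p'-p)\kappa(p),\qquad\text{where}\quad\kappa(p)=\frac{\mathbb 1[p<\xi]}{(1-p)(1-\xi)}+2\eta .$$

Thus $d_i/U\le\kappa(x_i(\underline s))$. Each step in $E_i$ advances $x_i$ by exactly $1/N$, and $\kappa\ge0$ has integral $\Lambda$ and variation $O(1)$. Comparing with a Riemann sum gives $\int d_i/U\le\Lambda+O(1/N)$. Hence

$$\int d_i/\ell\le\Lambda+1/\lambda+O(1/N).$$

For large $N$, Eqs. (8) and (10) now yield

$$\int_0^{s^*}d_i\,(\Pi w_i-\omega)^+\le\omega^*\int d_i\,(e^{Y_i}-1)+\mathcal G .$$

Averaging with weights $o_i/k$ gives $\int_0^{s^*}\mathcal L\le\varepsilon\omega^*+\mathcal G$. By Eq. (9), $(1-\varepsilon)\omega^*\le\omega(0)$. The claim follows since $0<\omega(1)\le\omega^*$. $\square$

In both cases below we use the identity

$$\int H=\frac1k\sum_i\int_0^{x_i(1)}\phi+O(1/N),\tag{11}$$

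which holds because $x'=v$ and $\psi_i=\phi(x_i(s))+O(1/N)$.

### A.3 PROOF OF THEOREM 1 FOR $m<100$

Here $a=0$, $X=0$ and $c=1/(1-\xi)\le4/3$. Let

$$\Delta=\int(c-\phi)=\frac{\xi}{1-\xi}+\ln(1-\xi)=\sum_{j\ge2}\Big(1-\frac1j\Big)\xi^j\le0.04566 .$$

The same Riemann sum comparison gives $\Delta_i\le\Delta+O(1/N)$. Eq. (11) gives $\int H\ge c-m\Delta-O(1/N)$.

Take $\lambda=3$. Then $Y_i\le5\Delta_i$ and $\Lambda\le0.3836$, so the left side of Eq. (8) is at most $0.97+O(1/N)$. Lemma 3 yields

$$\frac{D(1)}{D(0)}\le\frac{e^{m\Delta-c}}{1-\varepsilon_0}+O(1/N),\qquad\varepsilon_0=\Delta(e^{5\Delta}-1).$$

For $m=2,3,4$ we have $\varepsilon_0\le0.0118$. This gives the factors $0.7077$, $0.6941$ and $0.6798$, each larger than $\alpha_m$.

For $m\ge5$ we have $e^{m\Delta-c}=(1-\rho)^m\le1/e$. The ratio $\varepsilon_0/\xi^4$ is a power series in $\xi$ with nonnegative coefficients, and it is below $2.42$ at $\xi=1/5$. The loss from $\alpha_m^*$ is therefore at most $\varepsilon_0/(e(1-\varepsilon_0))\le m^{-4}$. This proves Eq. (7). $\square$

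### A.4 PROOF OF THEOREM 1 FOR $m\ge100$

We show that the regularizer earns a bonus whenever the curriculum departs from uniform selection, and that this bonus exceeds $\varepsilon$.

Now $\xi=\rho\le0.01$ and $\eta=\rho/2$. The slopes of $\phi$ lie in $[2\eta,L]$, where $L=(1-\rho)^{-2}$. The constants satisfy

$$R\le2.001\rho=4.002\eta,\qquad c\le1.021,\qquad L\le1.021,\qquad\zeta\le1.006 .$$

Put $\tau=1-s$ and $\delta(s)=x(s)-\rho s$, so that $\sum_i\delta_i=0$. Define

$$J=\int\tau\|\delta'\|^2,\qquad Z=\|\delta(1)\|^2,\qquad K=J+Z/2,$$

$$\beta=\eta(\tau\delta)'=\eta(\tau\delta'-\delta),\qquad\tilde\beta=\beta-\langle o,\beta\rangle .$$

Then $a=(1-\rho s)\tilde\beta+O(1/N)$ in each coordinate. We need three estimates:

$$\int\|\beta\|^2\le\eta^2J,\qquad\int\|\delta\|^2\le J,\qquad\langle y,\tilde\beta^2\rangle^{1/2}\le2\|\beta\|\quad(y\in\mathcal P).\tag{12}$$

The first follows from $(\tau\delta_i'-\delta_i)^2=\tau^2\delta_i'^2-(\tau\delta_i^2)'$. The second follows by integrating the Cauchy–Schwarz bound $\|\delta(s)\|^2\le J\ln(1/\tau)$. For the third, use the triangle inequality and note that $\langle y,\beta^2\rangle^{1/2}$ and $|\langle o,\beta\rangle|$ are both at most $\|\beta\|$.

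**Lemma 4.** $\displaystyle\int(H+X)\ge-m\ln(1-\rho)+0.79\,\eta K-O(1/N)$.

*Proof.* Since $\phi'\ge2\eta$, for all $p\in[0,1]$ we have

$$\int_0^p\phi\ge-\ln(1-\rho)+\phi(\rho)(p-\rho)+\eta(p-\rho)^2 .$$

By Eq. (11), $\int H\ge-m\ln(1-\rho)+\eta Z-O(1/N)$.

Let $h_i=(1-\rho s)\phi(x_i)-1=(1-\rho s)\big(\phi(x_i)-\phi(\rho s)\big)$. Then

$$X=\langle v-o,\beta\rangle+\langle vh,\tilde\beta\rangle+O(1/N).$$

We have $\int\beta_i=0$ for each $i$, the vector $o$ is fixed, and $v=\rho+\delta'$. Hence

$$\int\langle v-o,\beta\rangle=\int\langle\delta',\beta\rangle=\eta(J-Z/2).$$

Next, $h_i^2\le\mu(\delta_i)$, where $\mu(p)=\min\{R,L|p|\}^2$. Both $\mu(p)\le L^2p^2$ and $\mu(p)\le RL|p|$ hold, so

$$\int v_ih_i^2\le\rho\int\mu(\delta_i)+\int_0^{\delta_i(1)}\mu(p)\,dp\le\rho L^2\int\delta_i^2+\tfrac12RL\,\delta_i(1)^2 .$$

By Eq. (12), $\int\langle v,h^2\rangle\le1.05\rho(J+Z)$. Cauchy–Schwarz, Eq. (12) and $J(J+Z)\le K^2$ now give

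$$\Big|\int\langle vh,\tilde\beta\rangle\Big|\le2\eta\sqrt{1.05\,\rho\,J(J+Z)}\le0.21\,\eta K .$$

Adding the three contributions proves the lemma. $\square$

**Lemma 5.** *For $\lambda=3/2$, Eq. (8) holds, $\varepsilon\le0.002$, and $\varepsilon\le0.73\,\eta K+O(1/N)$.*

*Proof.* We have $\Delta_i\le R|E_i|$ and $1+c\lambda\le2.532$. Hence $Y_i\le2.532R+(c+\zeta)\eta\le0.061$. Also $\Lambda\le0.021$, so the left side of Eq. (8) is below $0.77$. It follows too that $e^{Y_i}-1\le1.032\,Y_i$ and

$$\varepsilon\le\zeta c\eta^2+R(\zeta\eta+0.063)\le0.002 .$$

In the rest of the proof we omit additive terms $O(1/N)$. By Eq. (12), $\bar a\le2\|\beta\|$ and $|X|\le2c\|\beta\|$. Therefore

$$\int|X|\le2c\eta\sqrt J,\qquad\zeta\int\bar a|X|\le4\zeta c\eta^2J\le0.021\,\eta K .\tag{13}$$

Let $\sigma=|\delta(1)-\langle o,\delta(1)\rangle|$, so that $\langle o,\sigma^2\rangle\le Z$. The function $\delta_i-\langle o,\delta\rangle$ is $1$-Lipschitz, which gives $|a_i|\le\eta(2\tau+\sigma_i)$. Consequently

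$$Y_i\le2.532R|E_i|+2c\eta\sqrt J+\zeta\eta\big(2\tau+(2+3R)|E_i|+\sigma_i\big),$$

and so

$$\zeta|a_i|+e^{Y_i}-1\le\eta\big(13|E_i|+2.2\sqrt J+4.2\,\tau+2.1\,\sigma_i\big).\tag{14}$$

Let $I_i=\int_{E_i}\tau$. On $E_i$ we have $\delta_i'=1-\rho$, so $\langle o,I\rangle\le LJ$. Also $I_i\ge|E_i|^2/2$, so $\frac1k\sum_io_i|E_i|^2\le2LJ$.

Multiply Eq. (14) by $d_i\le R\,\mathbb 1_{E_i}$, integrate, and average with weights $o_i/k$. By Cauchy–Schwarz, the result is at most

$$R\eta\Big(26LJ+2.2\sqrt{2L}\,J+4.2LJ+2.1\sqrt{2LJZ}\Big)\le R\eta\big(34J+3.1\sqrt{JZ}\big)\le35R\eta K\le0.701\,\eta K .$$

Adding the second bound in Eq. (13) completes the proof. $\square$

By Lemma 5, $-\ln(1-\varepsilon)\le1.01\varepsilon\le0.74\,\eta K+O(1/N)$. Lemmas 3 and 4 then give

$$D(1)\le D(0)\,(1-\rho)^m\exp\big(-0.05\,\eta K+O(1/N)\big).$$

Since $K\ge0$, Eq. (7) holds, and Theorem 1 is proved. $\square$

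### A.5 HARD CASES AND THE GREEDY CURRICULUM

*Proof of Theorem 2.* For $P\in[\epsilon,1+\epsilon]$ and $Q\in[0,1]$, define a two-piece function in the style of Nemhauser & Wolsey (1978):

$$\Gamma(P,Q)=\begin{cases}\big(\frac{P+(m-1)Q}{m}\big)^m&P\ge Q,\\[2pt] PQ^{m-1}&P\le Q.\end{cases}$$

The values and first derivatives of the two pieces agree on $P=Q$. On each piece, both partial derivatives are nonnegative and nondecreasing in both variables. The same therefore holds globally. Moreover, $\Gamma_P\le e$ and $\Gamma_Q\le(m-1)e$.

Let $O$ be a uniformly random $k$-subset of $V$. For a multi-set $x$, let $\mu$, $\nu$ and $\bar x$ be the averages of $\min\{x_i/T,1\}$ over $O$, $V\setminus O$ and $V$. Define

$$f_O(x)=\frac{kT}3\Big[\Gamma(1+\epsilon,1)-\Gamma(1+\epsilon-\mu,\,1-\nu)\Big].$$

By the properties of $\Gamma$, this function is admissible and is at most $ekT/3$. Selecting $O$ in every step earns $\frac{kT}3[(1+\epsilon/m)^m-\epsilon]\ge kT/3$. Whenever $\mu-\nu\le\epsilon$, the function $f_O$ agrees with

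$$f_0(x)=\frac{kT}3\Big[(1+\epsilon/m)^m-(1+\epsilon/m-\bar x)^m\Big],$$

which does not depend on $O$.

Fix the policy's random seed and run it on $f_0$. The resulting curriculum is independent of $O$. At each fixed step, $\mu$ has mean $\bar x$ and variance at most $1/k$. Choose at most $9/\epsilon$ checkpoints in $\{0,\dots,T\}$ so that every step is at most $\epsilon T/8$ steps after a checkpoint. By Chebyshev's inequality, $\mu-\bar x\le\epsilon/8$ at all checkpoints, except with probability at most $576/(k\epsilon^3)\le\epsilon/e$.

The difference $\mu-\bar x$ grows by at most $1/T$ per step. Outside the exceptional event, we therefore have $\mu-\nu=\frac m{m-1}(\mu-\bar x)\le\epsilon/2$ throughout. Adding one sample raises $\mu-\nu$ by at most $1/k\le\epsilon/2$. So all $n$ gains agree with those of $f_0$ at every step, and the policy makes the same choices on $f_O$.

Since $\bar x\le\rho$, it then earns at most $\frac{kT}3[e^\epsilon-(1-\rho)^m]\le\frac{kT}3(\alpha_m^*+2\epsilon)$. The exceptional event adds at most $\epsilon kT/3$ in expectation. Averaging over the seed and fixing a suitable $O$ proves the theorem. $\square$

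Corollary 1 follows from Theorems 1 and 2, Eq. (4), and $C_f\le n$.

*Proof of Theorem 3.* The bound is trivial for $T\le m$. Otherwise Lemma 1 applies with $B=0$. Greedy selection gives $-D'=\langle v,r\rangle\ge\langle o,r\rangle\ge D$. Hence $D(1)\le D(0)/e$, which proves the bound.

For tightness, fix a $k$-set $O$ and $0<\epsilon\le1$, and let $T$ be large. Put $\gamma=1-(1+\epsilon)/(kT)$, $P=\sum_{i\notin O}x_i$ and $Q=\sum_{i\in O}x_i$. The function

$$f(x)=\frac{kT}2\Big[1-\gamma^{P}\Big(1-\frac Q{kT}\Big)^+\Big]$$

is admissible, because both factors in the product are nonnegative, nonincreasing and convex, and all gains are at most $1$. Its optimum is $kT/2$.

While $Q\le\epsilon kT/4$, samples in $O$ have gain $\gamma^P/2$, and all others have gain at least $(1+\epsilon/2)\gamma^P/2$. If greedy selects $i\in O$ after the sweep, it passes over some sample outside $O$. The stored score of $i$ is then at least that sample's current gain. So $\gamma^P$ has fallen by a factor of at least $1+\epsilon/2$ since $i$ was last selected.

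Since $\gamma^P\ge\gamma^{kT}\ge e^{-3}$, this happens $O(1/\epsilon)$ times for each $i\in O$. Thus $Q=O(k/\epsilon)$, and for large $T$ the condition $Q\le\epsilon kT/4$ holds throughout. Greedy therefore earns at most a fraction $1-e^{-1-\epsilon}+o(1)$ of the optimum as $T\to\infty$. By Eq. (4) the same holds for $g$. Letting $\epsilon\to0$ completes the proof. $\square$
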